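# Reaching the Optimal Steady State in Every Stabilizable Linear Network with Local Controllers of Size-Independent Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed retrofit of a linear network that should settle at a solution of a convex steady-state problem under an unknown constant disturbance. Zhang, Papachristodoulou and Li solved this problem for stable plants whose built-in loop is a primal-dual gradient algorithm. We show that it is solvable for all differentiable convex problems with a KKT point if and only if the plant is stabilizable. The nodes are assumed to measure their own states, know their local models exactly, and communicate in both directions along the coupling graph. We give two controllers, and in both the number of variables at a node is linear in that node's dimension and independent of the network size. The first is time-invariant and has gains computed offline from the whole plant model. Its stabilizing part has $n_i+1$ states at a node with $n_i$ plant states, which is within one of the worst-case minimum for smooth time-invariant controllers. The second is a self-tuning hybrid controller that needs only local model data and a common clock. The first controller extends to local output feedback when the plant and disturbance are jointly detectable.**

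***Index Terms*—Distributed control, control retrofit, feedback optimization, stabilizability, adaptive control.**

## I. Introduction

Power grids and other network systems must operate efficiently under disturbances that are not measured. One approach is to add a distributed controller to the existing loops, so that the network finds its optimal operating point by itself. Zhang, Papachristodoulou and Li [1] gave a systematic retrofit of this kind. Their Theorem 1 assumes that the plant and its built-in controller form a primal-dual gradient algorithm (Class-$\mathcal S'$), and that the plant matrix $A$ has no eigenvalue on the imaginary axis. Together these conditions force $A$ to be Hurwitz and impose symmetry relations on the couplings.

The goal of this paper is to determine exactly which networks admit a retrofit. We keep the features that make [1] scalable: communication between neighbors only, no disturbance measurement, and a number of controller states per node that does not grow with the network.

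Feedback optimization has been studied extensively since [1]. Stability has been obtained from matrix inequalities [2], time-scale separation [3], conditions on the plant and cost [4], and reduction to a stabilization problem [5]. Yousefi and Simpson-Porco [6] remove time-scale separation for stable linear plants by means of an estimator. A two-layer design for minimum-phase nonlinear plants appears in [7]. Distributed schemes such as [8], [9] start from a stable plant or its steady-state map. For an unstable network, the stabilizer must itself be distributed, and this is the main difficulty.

Without communication, stabilization is obstructed by fixed modes [10], [11]. Wang, Fullmer, Liu and Morse [12] showed that communication removes this obstruction, using a centrally designed controller in which every agent estimates the whole state; see [13] for a recent observer-based design. Liu et al. [14] remove the fixed modes by adding local states and then apply classical decentralized design, which does not bound the final orders by local dimensions. Kim, Lee and Shim [15] also decentralize the design, but every agent knows all of $A$ and integrates matrix equations of the size of $A$. These works allow a communication graph unrelated to $A$. In the setting of [1] the graph carries the physical coupling, and we use this to obtain the following results.

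1. Stabilizability of the plant is necessary and sufficient for a retrofit to exist for all admissible convex problems (Theorems 1 and 2). Neither Class-$\mathcal S'$ nor a condition on the eigenvalues of $A$ is needed.
2. Every stabilizable network has a distributed linear time-invariant (LTI) stabilizer with $n_i+1$ states at node $i$ (Lemma 2). On some networks, every smooth time-invariant stabilizer needs $n_i$ states at each interior node (Theorem 3).
3. One self-tuning rule works on every stabilizable network. It uses only local model data, memory linear in the local dimension, and a common clock (Theorem 1). No LTI rule based on local model data alone has this property (Theorem 3).

To our knowledge, the order bound in the second result and the local design in the third are new even for stabilization alone.

Section II states the problem. Section III gives the retrofit and the main theorem, and Section IV gives the converse results. Section V contains an example and Section VI concludes.

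### A. Notation

$|\cdot|$ is the Euclidean norm, $X^H$ is the conjugate transpose, and $\mathbf 1$ is the vector of ones. The projection $(a)^+_\mu$ equals $a$ if $\mu>0$ and $\max(0,a)$ if $\mu=0$. Every coordinate belongs to a node, and $(\cdot)_i$ is the part of a vector at node $i$. A matrix is *sparse* if its block $(i,j)$ vanishes whenever $i$ and $j$ are not neighbors, and *local* if that block vanishes whenever $i\ne j$.

## II. Problem Setup and Preliminaries

### A. Problem Setup

Let $\mathcal G$ be a connected undirected graph on $N$ nodes, and let $\mathcal N(i)$ consist of node $i$ and its neighbors. A disconnected graph can be treated one component at a time. As in [1], consider

$$\dot x_i=\sum_{j\in\mathcal N(i)}A_{ij}x_j+B_iu_i+C_iw_i, \tag{1}$$

$$\dot u_i=\sum_{j\in\mathcal N(i)}(D_{ij}x_j+E_{ij}u_j)+F_iw_i+v_i. \tag{2}$$

Here $x_i\in\mathbb R^{n_i}$ is the plant state, $u_i\in\mathbb R^{m_i}$ is the state of the built-in controller, and $w_i$ is the disturbance. The signal $v_i$ is the retrofit input, called $u_i^{\rm new}$ in [1]. We allow $m_i=0$. With $z=(x,u)$,

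$$\dot z=\mathcal Az+\mathcal Bv+d,\qquad 
\mathcal A=\begin{bmatrix}A&B\\D&E\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}0\\I\end{bmatrix},\quad
d=\mathcal Cw=\begin{bmatrix}C\\F\end{bmatrix}w. \tag{3}$$

The matrix $\mathcal A$ is sparse, and $\mathcal B$ and $\mathcal C$ are local. The desired steady states solve

$$\min_z\ f(z)=\sum_{i=1}^Nf_i(z_i)\quad\text{s.t.}\quad \mathcal Az+d=0,\quad h_i(z)\le0,\ \ i=1,\dots,N, \tag{4}$$

where $h_i$ depends only on $z_j$, $j\in\mathcal N(i)$. This includes the problem of [1].

**Assumption 1.** *The disturbance $w$ is constant. The functions $f_i$ and $h_i$ are convex and continuously differentiable, and (4) has a Karush–Kuhn–Tucker (KKT) point.*

A KKT point exists if (4) has a solution and satisfies Slater's condition. The solution need not be unique. We write $f^*$ for the optimal value and measure the error by

$$\mathcal E(z)=|f(z)-f^*|+|\mathcal Az+d|+\sum_i\max(0,h_i(z)).$$

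The *local data* of node $i$ are $f_i$, $h_i$ and the blocks $\mathcal A_{ij},\mathcal A_{ji}$ for $j\in\mathcal N(i)$. Node $i$ measures $z_i$ and exchanges signals with its neighbors. The task is to generate $v$, without knowing $w$, so that $z(t)$ converges to a solution of (4).

### B. Preliminaries

By the Hautus test, $(A,B)$ is stabilizable if and only if $[\lambda I-A\ \ B]$ has full row rank whenever $\operatorname{Re}\lambda\ge0$. The same test shows that this is equivalent to stabilizability of $(\mathcal A,\mathcal B)$. We use three further standard facts.

**(F1)** A continuous monotone map on a closed convex set $\Omega$, plus the normal cone $\mathsf N_\Omega$, is maximal monotone [16].

**(F2)** Let $\mathcal M$ be maximal monotone and $\pi$ continuously differentiable. Then $\dot\sigma\in-\mathcal M\sigma+\pi(t)$ has a unique locally Lipschitz solution on $[0,\infty)$ from each point of the domain of $\mathcal M$. Its right derivative exists everywhere and is the least-norm element of the right-hand side. If $\pi=0$, the norm of this derivative is nonincreasing [17, Ch. III].

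**(F3)** If $X_{22}$ and $X_{11}-X_{12}X_{22}^{-1}X_{21}$ are Hurwitz, then $\begin{bmatrix}X_{11}&X_{12}\\X_{21}/\epsilon&X_{22}/\epsilon\end{bmatrix}$ is Hurwitz for all small $\epsilon>0$ [18, Ch. 2].

## III. Control Retrofit for Stabilizable Networks

The retrofit has two layers. The first computes an optimal steady state and is unaffected by the motion of the plant. The second makes the plant follow the first, and we give two versions of it.

**Step 1): Decoupled optimization layer**

Let $L(y,\zeta,\mu)=f(y)+\zeta^T(\mathcal Ay+d)+\mu^Th(y)$. Its gradient $\nabla_yL$ does not involve $d$. The nodes run

$$\dot y=-\nabla_yL(y,\zeta,\mu)-(y-\hat y), \tag{5a}$$

$$\dot{\tilde\zeta}=\mathcal A(y-z)-\mathcal Bv-(\zeta-\hat\zeta),\qquad \zeta:=\tilde\zeta+z, \tag{5b}$$

$$\dot\mu_i=\big(h_i(y)-(\mu_i-\hat\mu_i)\big)^+_{\mu_i}, \tag{5c}$$

$$\dot{\hat y}=y-\hat y,\qquad \dot{\hat\zeta}=\zeta-\hat\zeta,\qquad \dot{\hat\mu}=\mu-\hat\mu, \tag{5d}$$

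with $\mu(0)\ge0$. This uses $4(n_i+m_i)+2$ states at node $i$. As in [1], node $j$ sends $\mu_j\,\partial h_j/\partial y_i$ to its neighbor $i$. Adding (3) to (5b) gives

$$\dot\zeta=\mathcal Ay+d-(\zeta-\hat\zeta). \tag{6}$$

Put $s=(y,\zeta,\mu)$, $\hat s=(\hat y,\hat\zeta,\hat\mu)$ and $\sigma=(s,\hat s)$. By (6), $\sigma$ obeys an autonomous system, whatever $v$ is. The tracking error $e=z-y$ satisfies

$$\dot e=\mathcal Ae+\mathcal Bv+\rho,\qquad \rho:=\mathcal Ay+d-\dot y. \tag{7}$$

**Lemma 1.** *Under Assumption 1, $\sigma(t)$ exists and is unique for $t\ge0$. It converges to $(s^*,s^*)$ for some KKT point $s^*$, and its distance to every point of this form is nonincreasing. Moreover, $\rho\in L^2(0,\infty)$ and $|\rho(t)|+\mathcal E(y(t))=o(t^{-1/2})$.*

*Proof.* See the Appendix. □

**Remark 1.** *The substitution in (5b) and the auxiliary variables in (5d) are taken from [1]. Convergence of such flows without strict convexity is known [1], [19], [20], and the rate argument follows [21]. Unlike in [1], the optimizer has its own copy of $u$, which produces a cascade as in [6]. The right-hand sides at node $i$ may be multiplied by any $\gamma_i>0$, with $\zeta_i=\tilde\zeta_i+\gamma_iz_i$. The proof then holds in the inner product with weights $1/\gamma_i$, so the optimizer need not be slower than the plant.*

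**Step 2): Time-invariant tracking layer**

The next lemma is the key to the first design.

**Lemma 2.** *Let $A$ be sparse, $B$ local and $(A,B)$ stabilizable. Then there are real sparse matrices $K_1,\dots,K_4$ such that*

$$\mathcal H=\begin{bmatrix}[A\ \ B]&0\\K_1&K_2\\K_3&K_4\end{bmatrix} \tag{8}$$

*is Hurwitz, where $\mathcal H$ acts on $((x,u),\xi)$ and $\xi_i\in\mathbb R^{n_i+1}$.*

*Proof.* See the Appendix. □

Applying the lemma to $A+\alpha I$ and subtracting $\alpha I$ shows that $\mathcal H$ can match any exponential decay rate attainable by centralized state feedback. The tracking layer is

$$v=(K_1-[D\ \ E])\,e+K_2\xi,\qquad \dot\xi=K_3e+K_4\xi. \tag{9}$$

If $A$ is Hurwitz, no global computation is needed. One omits $\xi$ and takes $K_1=[0\ \ {-\Gamma}]$ with any local positive definite $\Gamma$, so that $\mathcal H$ is block triangular and Hurwitz.

**Step 3): Self-tuning tracking layer**

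The second design replaces (9) and uses only local data. Node $i$ stores vectors $\bar e_i,p_i,q_i\in\mathbb R^{n_i+m_i}$, a number $S_i$, and positive integers $c_i$ and $M_i$. Initially $S_i=0$ and $c_i=1$. A common clock divides time into *periods* $[2k,2k+2)$, $k\ge0$. Consecutive periods are grouped into *epochs*, and epoch $l=1,2,\dots$ contains $l$ periods. Node $i$ acts as follows.

*Tuning.* At the start of an epoch, set $M_i\leftarrow c_i$ and then $c_i\leftarrow1+\lfloor S_i\rfloor$. At each time $2k+1$, all nodes simultaneously set $c_i\leftarrow\max_{j\in\mathcal N(i)}c_j$.

*Sampling.* At time $2k$, after any tuning, set $\bar e_i\leftarrow e_i$, $S_i\leftarrow S_i+|e_i|^2$ and $p_i\leftarrow0$.

*Computation.* On $[2k,2k+1)$, apply $v_i=0$ and perform $M_i$ sweeps of duration $1/M_i$. Each sweep starts with $q_i\leftarrow\bar e_i$. In its first and second halves, respectively,

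$$\dot p_i=-2M_i(\mathcal A^Tp)_i,\qquad \dot q_i=4M_i(\mathcal Aq)_i, \tag{10a}$$

$$\dot p_i=2M_i(\mathcal A^Tp)_i,\qquad \dot q_i=2M_i(\mathcal B\mathcal B^Tp-\mathcal Aq)_i. \tag{10b}$$

The sweep ends with $p_i\leftarrow p_i-q_i/\sqrt{M_i}$.

*Action.* On $[2k+1,2k+2)$, hold $q_i$ constant and apply

$$\dot p_i=-(\mathcal A^Tp)_i,\qquad v_i=(\mathcal B^Tp)_i. \tag{10c}$$

A sweep runs the adjoint system forward and then backward. This multiplies a vector by the controllability Gramian without storing the Gramian or any trajectory. Stabilization through a finite-horizon Gramian goes back to Kleinman [22], the update of $p$ is a Richardson iteration, and the tuning follows the high-gain adaptation principle of [23].

We can now state the main result.

**Theorem 1.** *Let $(A,B)$ be stabilizable and let Assumption 1 hold.*

*(a) Every trajectory of (3), (5), (9) converges to a Lyapunov stable equilibrium at which $z$ solves (4) and $v=0$. Moreover, $\mathcal E(z(t))=o(t^{-1/2})$. Node $i$ has at most $5n_i+4m_i+3$ added states. The gains $K_1,\dots,K_4$ depend only on $(A,B,\mathcal G)$, and can be chosen locally if $A$ is Hurwitz.*

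*(b) Along every trajectory of (3), (5), (10), the state $z(t)$ converges to a solution of (4) and $v(t)\to0$. All controller variables are bounded, and the $M_i$ reach a common constant value in finite time. Node $i$ stores $7(n_i+m_i)+5$ numbers besides the clock, and its controller depends only on its local data.*

*Proof.* See the Appendix. □

**Remark 2.** *Under the hypotheses of [1, Theorem 1], $A$ is Hurwitz, as its proof notes. Part (a) therefore covers those networks with a locally designed controller. Its size is comparable to the $4n_i+3m_i+1$ added states of [1]. In part (b), no node uses an identifier, a bound on $N$, or a bound on $\|\mathcal A\|$.*

Lemma 2 also handles limited measurements, a direction proposed in [1]. Put $\omega=(z,w)$, so that

$$\dot\omega=\mathcal A_e\omega+\mathcal B_ev,\qquad \mathcal A_e=\begin{bmatrix}\mathcal A&\mathcal C\\0&0\end{bmatrix},\qquad \mathcal B_e=\begin{bmatrix}\mathcal B\\0\end{bmatrix}.$$

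**Corollary 1.** *Suppose the retrofit measures only $\theta=H\omega$, where $H$ is local, and node $i$ also knows $C_i$ and $F_i$. Let $(A,B)$ be stabilizable, let $(H,\mathcal A_e)$ be detectable, and let Assumption 1 hold. Then a distributed time-invariant retrofit, with gains computed offline, drives $z$ to a solution of (4) from every initial state. Its order at node $i$ is at most a universal constant times $1+n_i+m_i+\dim w_i+\dim\theta_i$.*

*Proof.* See the Appendix. □

## IV. Necessary Conditions for a Distributed Retrofit

We first show that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 2.** *Suppose $(A,B)$ is not stabilizable and the solution set of (4) is nonempty and bounded. Then there is an initial state from which no input $v$ makes $z(t)$ approach that set. Consequently, a network admits a globally convergent retrofit for every problem satisfying Assumption 1 if and only if $(A,B)$ is stabilizable.*

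*Proof.* There are $\ell\ne0$ and $\lambda$ with $\operatorname{Re}\lambda\ge0$, $\ell^HA=\lambda\ell^H$ and $\ell^HB=0$. Let $(x^\circ,u^\circ)$ solve (4). For every input,

$$\tfrac{d}{dt}\,\ell^H(x-x^\circ)=\lambda\,\ell^H(x-x^\circ).$$

Thus $|\ell^H(x-x^\circ)|$ is nondecreasing. Choose $x(0)$ so that this quantity exceeds its supremum over the solution set. This proves the first claim.

For the second, sufficiency is Theorem 1. For necessity, apply the first claim with $w=0$, $f(z)=|z|^2$ and $h_i=-1$. □

The next theorem shows that the order in Lemma 2 is nearly minimal. It also explains why Theorem 1 uses either offline design or adaptation.

**Theorem 3.** *(a) For all $\bar n\ge1$ and $N\ge3$, there is a controllable network on a path, with $n_i=\bar n$, that has the following property. Consider any time-invariant retrofit with states $\xi_i$ in which $v_i$ and $\dot\xi_i$ are continuously differentiable functions of $(z_j,\xi_j)_{j\in\mathcal N(i)}$. If the closed loop has a Lyapunov stable equilibrium, then $\dim\xi_i\ge n_i$ for $1<i<N$.*

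*(b) There are controllable ring networks, one for each $N\ge3$, whose nodes all have the same local data and which have the following property. Any fixed LTI node controller, used at every node, gives an unstable closed loop for all sufficiently large $N$.*

*Proof.* (a) Let only node 1 have an input, and take

$$\dot u_1=v_1,\qquad \dot x_1=u_1,\qquad \dot x_j=x_{j-1}\ \ (1<j<N),\qquad \dot x_N=x_N+x_{N-1}.$$

This chain is controllable. Let $J$ be the closed-loop Jacobian at the equilibrium, and fix $1<i<N$. Let $V$ be the space of vectors supported on $x_N,\xi_{i+1},\dots,\xi_N$.

The plant rows of $J-I$ vanish on $V$. So do the rows of $u_1$ and of $\xi_j$ for $j<i$, since they involve only nodes $1,\dots,i$. Hence $J-I$ maps $V$ into the space supported on $\xi_i,\dots,\xi_N$. If $\dim\xi_i<\bar n$, this space has smaller dimension than $V$. Then $1$ is an eigenvalue of $J$, and the equilibrium is unstable.

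(b) With indices modulo $N$, take

$$\dot x_{i,1}=x_{i,1}+x_{i-1,2}+x_{i+1,2}-\tfrac12x_{i,2},\qquad \dot x_{i,2}=u_i,\qquad \dot u_i=v_i.$$

Every rational eigenvalue of an integer matrix is an integer, so $1/2$ is not an eigenvalue of the ring's adjacency matrix. The Hautus test then gives controllability.

We use the Fourier decomposition of spatially invariant systems [24]. The closed-loop matrix is block circulant. Its spectrum is the union of the spectra of $J(2\pi k/N)$, $0\le k<N$, where $J(\varphi)$ is a continuous matrix function independent of $N$. The first row of $J(\varphi)$ is

$$(1,\ 2\cos\varphi-\tfrac12,\ 0,\dots,0).$$

Therefore $J(\varphi_0)$ has eigenvalue $1$ at $\varphi_0=\arccos(1/4)$. By continuity, $J(\varphi)$ has an eigenvalue with positive real part on an interval around $\varphi_0$. For all large $N$, this interval contains some $2\pi k/N$. □

## V. An Example

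Consider $N$ linearized inverted pendula joined in a line by springs, with one motor at the first pendulum:

$$\ddot\phi=(aI-\mathcal L)\phi+\mathbf e_1u_1+w,\qquad \dot u_1=v_1.$$

Here $a>0$, $\mathcal L$ is the Laplacian of the path, and $\mathbf e_1$ is the first unit vector. Since $\mathcal L\mathbf 1=0$, the plant has the eigenvalue $\sqrt a>0$. It is therefore outside the scope of [1, Theorem 1] and of methods that require a stable plant.

The tridiagonal structure of $\mathcal L$ shows that none of its eigenvectors has a zero first entry. Hence the plant is controllable, and for each load $w$ its equilibria form a line. One may, for instance, minimize $|\phi|^2+u_1^2$ on this line, subject to bounds $(\phi_i-\phi_{i+1})^2\le\bar\phi^2$ that are strictly feasible.

Theorem 1(a) reaches the optimum with 13 added states at each unactuated node and 17 at the first node, for every $N$. Three states per node form the tracking layer. By comparison, the stabilizer of [12] keeps an estimate of dimension $2N$ at each agent. Theorem 1(b) reaches the same optimum when no node knows $N$ or any nonlocal coefficient.

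## VI. Conclusion and Future Work

For linear networks that communicate along their coupling graph, stabilizability is the exact condition for a distributed retrofit to solve every convex steady-state problem satisfying Assumption 1. The number of variables per node can be independent of the network size. With a common clock, the design can also be entirely local.

Several limitations remain. The model is assumed exact and the disturbance constant, and the inequality constraints are enforced only asymptotically. The bounds concern controller order: the gains and the final value of $M_i$ may grow with $N$. No convergence rate is claimed for the self-tuning controller, and persistent noise could make its tuning variables drift. It remains open whether the common clock can be removed and whether $n_i$ states always suffice in Lemma 2.

## Appendix

***Proof of Lemma 1.*** Let $\Omega=\{s:\mu\ge0\}$ and

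$$T(s)=\big(\nabla_yL(s),\ -(\mathcal Ay+d),\ -h(y)\big).$$

On $\Omega$, the function $L$ is convex in $y$ and affine in $(\zeta,\mu)$. Hence $T$ is continuous and monotone there. By (F1), the operator

$$\mathcal M\sigma=\big(T(s)+\mathsf N_\Omega(s)+s-\hat s,\ \ \hat s-s\big)$$

is maximal monotone. Its zeros are the points $(s^*,s^*)$ with $s^*$ a KKT point.

Equations (5a), (6), (5c) and (5d) state that $-\dot\sigma$ is the least-norm element of $\mathcal M\sigma$. Existence and uniqueness follow from (F2). Below, dots denote right derivatives.

If $(\Delta,\hat\Delta)$ is the difference of two solutions, monotonicity gives

$$\tfrac12\tfrac{d}{dt}\big(|\Delta|^2+|\hat\Delta|^2\big)\le-|\Delta-\hat\Delta|^2\quad\text{a.e.} \tag{11}$$

Take the second solution to be an equilibrium. Then the distance to it is nonincreasing, and $\dot{\hat s}=s-\hat s\in L^2$.

Next apply (11) to $\sigma(\cdot+\tau)$ and $\sigma$. Integrate, divide by $\tau^2$ and let $\tau\downarrow0$. Fatou's lemma gives

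$$\int_0^\infty|\dot s-\dot{\hat s}|^2dt\le\tfrac12|\dot\sigma(0)|^2.$$

Thus $\dot\sigma\in L^2$. Since $|\dot\sigma|$ is nonincreasing,

$$t\,|\dot\sigma(t)|^2\le2\int_{t/2}^t|\dot\sigma|^2\to0.$$

The bounded trajectory has a cluster point. This point is a zero of $\mathcal M$, because $\dot\sigma\to0$ and $\mathcal M$ has a closed graph. The distance to it is nonincreasing, so $\sigma$ converges to it. By (6), $\rho=\dot\zeta+\dot{\hat\zeta}-\dot y$, which gives both claims about $\rho$.

Finally, let $r=(r_y,r_\zeta,r_\mu)=-\dot s-\dot{\hat s}$. Then $r\in T(s)+\mathsf N_\Omega(s)$ and $|r|=o(t^{-1/2})$. In components,

$$\nabla_yL=r_y,\qquad \mathcal Ay+d=-r_\zeta,\qquad h(y)\le-r_\mu,\qquad \mu^Th(y)=-\mu^Tr_\mu.$$

Let $(y^*,\zeta^*,\mu^*)$ be a KKT point. We have $L(y^*,\zeta,\mu)\le f^*\le L(y,\zeta^*,\mu^*)$. Together with convexity of $L$ in $y$, this yields

$$\zeta^{*T}r_\zeta+\mu^{*T}r_\mu\le f(y)-f^*\le r_y^T(y-y^*)+\zeta^Tr_\zeta+\mu^Tr_\mu.$$

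As $s$ is bounded, $\mathcal E(y)=O(|r|)$. □

***Proof of Lemma 2.*** The plan follows classical ideas: add states to remove fixed modes [14], reduce to one input [11], [25], and use fast consensus [15]. The new point is that $n_i+1$ states suffice for all three tasks.

*1) Removing the unstable fixed modes.* First give node $i$ only $n_i$ additional states $\xi'_i$. Let $\mathcal H_0(\kappa)$ be the matrix of the form (8) acting on $\psi=(x,u,\xi')$. The vector $\kappa$ lists all entries that sparsity permits in the rows of $u$ and $\xi'$. Put

$$P(\lambda,\kappa)=\det(\lambda I-\mathcal H_0(\kappa)).$$

Fix $\lambda$ with $\operatorname{Re}\lambda\ge0$. Since $\mathcal G$ is undirected, $A^T$ is sparse. Hence there is a complex $\kappa$ for which

$$\lambda I-\mathcal H_0(\kappa)=\begin{bmatrix}\lambda I-A&-B&0\\0&I&B^T\\I&0&-(\lambda I-A)^H\end{bmatrix}.$$

A vector in the kernel satisfies $u=-B^T\xi'$, $x=(\lambda I-A)^H\xi'$ and

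$$\big[(\lambda I-A)(\lambda I-A)^H+BB^T\big]\xi'=0.$$

The bracket is positive definite by the Hautus test, so the kernel is trivial. Thus $P(\lambda,\cdot)$ is not identically zero.

*2) Making the unstable eigenvalues simple.* Factor $P$ into irreducibles in $\mathbb C[\lambda,\kappa]$. Since $P$ is monic in $\lambda$, each factor can be taken monic and of positive degree in $\lambda$. Write $P=P_0(\lambda)P_1(\lambda,\kappa)$, where $P_0$ collects the factors independent of $\kappa$. By part 1), all roots of $P_0$ have negative real part.

Each component of $\kappa$ occupies one matrix entry, so $P$ has degree at most one in that component. A factor depending on $\kappa$ therefore cannot be repeated. By Gauss's lemma, $P_1$ is squarefree in $\mathbb C(\kappa)[\lambda]$, and its discriminant is a nonzero polynomial in $\kappa$.

Fix a real $\kappa$ at which this discriminant is nonzero. Every eigenvalue of $\mathcal H_0=\mathcal H_0(\kappa)$ with nonnegative real part is then simple.

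*3) A rank-one correction.* For each such eigenvalue, take a left eigenvector. Its $(u,\xi')$ part is nonzero, since otherwise its $x$ part would violate the Hautus test for $(A,B)$.

A real vector space is not a finite union of proper subspaces. So there is a real $b$, with zero $x$ part, that is not orthogonal to any of these eigenvectors. Because the eigenvalues are simple, $(\mathcal H_0,b)$ is stabilizable. Choose a real $g$ such that $\mathcal H_0+bg^T$ is Hurwitz.

*4) One more state per node.* Let $\mathcal L$ be the Laplacian of $\mathcal G$. Define local matrices $U$ and $Z$ by $(U\vartheta)_i=b_i\vartheta_i$ and $(Z\psi)_i=g_i^T\psi_i$, where $\vartheta\in\mathbb R^N$. Then $U\mathbf 1=b$ and $\mathbf 1^TZ=g^T$. Consider

$$\dot\psi=\mathcal H_0\psi+U\vartheta,\qquad \epsilon\dot\vartheta=-(I+\mathcal L/\delta)\vartheta+NZ\psi. \tag{12}$$

Since $\mathcal G$ is connected, $(I+\mathcal L/\delta)^{-1}\to\mathbf 1\mathbf 1^T/N$ as $\delta\downarrow0$. Consequently,

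$$\mathcal H_0+NU(I+\mathcal L/\delta)^{-1}Z\to\mathcal H_0+bg^T.$$

Fix $\delta>0$ so small that the left side is Hurwitz. By (F3), the matrix of (12) is Hurwitz for small $\epsilon>0$. It is sparse, and its $x$ rows are unchanged. It therefore has the form (8) with $\xi_i=(\xi_i',\vartheta_i)$. □

***Proof of Theorem 1(a).*** The passage to the coordinates $(\sigma,e,\xi)$ is linear and invertible. By (7) and (9),

$$\frac{d}{dt}\begin{bmatrix}e\\\xi\end{bmatrix}=\mathcal H\begin{bmatrix}e\\\xi\end{bmatrix}+\begin{bmatrix}\rho\\0\end{bmatrix}. \tag{13}$$

The matrix $\mathcal H$ is Hurwitz, and $\rho$ is bounded and $o(t^{-1/2})$. Splitting the variation-of-constants integral at $t/2$ gives $|(e,\xi)|=o(t^{-1/2})$. Hence $v\to0$, and by Lemma 1, $z=y+e$ converges to a solution of (4). Since $\mathcal E$ is locally Lipschitz,

$$\mathcal E(z)\le\mathcal E(y)+O(|e|)=o(t^{-1/2}).$$

For stability, let $\sigma^*$ be the limit of $\sigma$. Any solution starting near $\sigma^*$ stays near it, by Lemma 1. The signal $\rho$ is a continuous function of $\sigma$ that vanishes at $\sigma^*$, so it stays uniformly small. Equation (13) then keeps $(e,\xi)$ small. The state count is $4(n_i+m_i)+2+(n_i+1)$. □

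***Proof of Theorem 1(b).*** The variable $\sigma$ evolves as in Lemma 1. Within each period, $(e,p,q)$ obeys a linear system with finitely many switches and resets, even if the $M_i$ differ. Solutions therefore exist for all time.

After $l$ exchanges, $c_i$ is the maximum of the values assigned at the start of the epoch to nodes within distance $l$ of $i$. So in every epoch $l>N$, all $M_i$ equal

$$M=1+\lfloor\max_iS_i\rfloor, \tag{14}$$

where the $S_i$ are read at the start of epoch $l-1$. In particular, $M$ is nondecreasing from epoch $N+1$ on. We consider only these epochs.

*1) One period.* Define

$$\Psi=\exp(\mathcal A),\qquad W=\int_0^1\exp(-\mathcal A\tau)\,\mathcal B\mathcal B^T\exp(-\mathcal A^T\tau)\,d\tau.$$

Suppose a sweep starts with $p=\eta$. After (10a), $p=\exp(-\mathcal A^T)\eta$ and $q=\Psi^2\bar e$.

Rescale the second half of the sweep to $\tau\in[0,1]$. Then (10b) gives $p(\tau)=\exp(-\mathcal A^T(1-\tau))\eta$. This half therefore ends with $p=\eta$ and $q=\Psi\bar e+W\eta$.

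Let $\eta_j$ be the value of $p$ after $j$ sweeps. We have shown that

$$\eta_0=0,\qquad \eta_{j+1}=\eta_j-M^{-1/2}(\Psi\bar e+W\eta_j).$$

By induction,

$$\Psi\bar e+W\eta_M=(I-W/\sqrt M)^M\,\Psi\bar e.$$

During the action phase, $v(2k+1+\tau)=\mathcal B^T\exp(-\mathcal A^T\tau)\eta_M$. Integrating (7) over the period gives $e(2k+2)=\Psi(\Psi\bar e+W\eta_M)+\delta_k$. Equivalently,

$$e(2k+2)=\Phi_M\,e(2k)+\delta_k,\qquad \Phi_M=\Psi(I-W/\sqrt M)^M\Psi, \tag{15}$$

where $\delta_k=\int_0^2\exp(\mathcal A(2-\tau))\rho(2k+\tau)\,d\tau$. Since $\rho\in L^2$, the sequence $(\delta_k)$ is square summable.

*2) A common contraction for large $M$.* The matrix $W$ is positive semidefinite, and its range is the reachable subspace $\mathcal R$ of $(\mathcal A,\mathcal B)$. For each eigenvalue $\beta>0$ of $W$ and all $M\ge\beta^2$,

$$0\le(1-\beta/\sqrt M)^M\le\exp(-\beta\sqrt M).$$

Hence $\Phi_M\to\Phi_\infty=\Psi\Pi\Psi$, where $\Pi$ is the orthogonal projection onto $\mathcal R^\perp$.

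The subspace $\mathcal R$ is invariant under $\Psi$. Thus $\Phi_\infty$ vanishes on $\mathcal R$, and $\Phi_\infty-\Psi^2$ has range in $\mathcal R$. The nonzero eigenvalues of $\Phi_\infty$ are therefore $\exp(2\lambda)$, where $\lambda$ ranges over the uncontrollable eigenvalues of $(\mathcal A,\mathcal B)$. By stabilizability, they lie in the open unit disk.

Choose a vector norm whose induced norm satisfies $\|\Phi_\infty\|<1$. There are then $M^*$ and $\gamma<1$ such that $\|\Phi_M\|\le\gamma$ for all $M\ge M^*$.

*3) The tuning stops.* Suppose that $M$ is unbounded. Then $M\ge M^*$ from some period on, and (15) gives

$$\|e(2k+2)\|\le\gamma\|e(2k)\|+\|\delta_k\|.$$

It follows that $\sum_k|e(2k)|^2<\infty$. All $S_i$ are then bounded, and (14) contradicts the unboundedness of $M$.

So $M$ is bounded and hence eventually constant. By (14) again, all $S_i$ are bounded. Therefore $\sum_k|e(2k)|^2<\infty$ and $e(2k)\to0$. This holds whether or not the final $M$ reaches $M^*$.

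Once $M$ is constant, the variables $p$, $q$ and $v$ on $[2k,2k+2)$ are bounded by a fixed multiple of $|e(2k)|$. Since $\rho\to0$, equation (7) gives $e(t)\to0$. Thus $v\to0$ and $z=y+e$ converges to a solution of (4). The optimizer variables are bounded by Lemma 1 and $\tilde\zeta=\zeta-z$. The memory count is $4(n_i+m_i)+2+3(n_i+m_i)+3$. □

***Proof of Corollary 1.*** Apply Lemma 2 to $(\mathcal A_e^T,H^T)$ and transpose the result. This gives sparse $G_1,G_2$ such that

$$\mathcal H_o=\begin{bmatrix}\mathcal A_e&G_1\\\bar H&G_2\end{bmatrix},\qquad \bar H=\begin{bmatrix}H\\0\end{bmatrix},$$

is Hurwitz. Use the distributed observer

$$\dot{\hat\omega}=\mathcal A_e\hat\omega+\mathcal B_ev+G_1\chi,\qquad \dot\chi=G_2\chi+\begin{bmatrix}H\hat\omega-\theta\\0\end{bmatrix},$$

where $\hat\omega=(\hat z,\hat w)$. It has $2\dim\omega_i+\dim\theta_i+1$ states at node $i$. The vector $(\hat\omega-\omega,\chi)$ obeys the autonomous linear system with matrix $\mathcal H_o$, so it decays exponentially.

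Replace (5b) by (6) with $\mathcal C\hat w$ in place of $d$. Replace $e$ by $\hat z-y$ in (9). Then $\dot\sigma\in-\mathcal M\sigma+\pi(t)$, where $\pi$ is smooth and decays exponentially. The solution exists by (F2).

For any $t_0$, let $\sigma^0$ be the unperturbed solution with $\sigma^0(t_0)=\sigma(t_0)$. Monotonicity gives

$$|\sigma(t)-\sigma^0(t)|\le\int_{t_0}^\infty|\pi|\qquad(t\ge t_0).$$

By Lemma 1, $\sigma^0$ converges to a zero of $\mathcal M$. Letting $t_0\to\infty$ shows that $\sigma(t)$ is Cauchy and that its limit lies in the closed set of zeros of $\mathcal M$.

The signal $\rho=\mathcal Ay+d-\dot y$ is still the same continuous function of $\sigma$, so $\rho\to0$. Equation (13) holds with an additional input that is linear in $\hat z-z$. Hence $e\to0$, and $z$ converges to a solution of (4). □
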